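# The Price of Re-evaluated Optimism Between Stochastic and Adversarial Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic composite mirror descent (OptCMD) can predict the next gradient by re-evaluating the last sampled loss at the updated iterate. In the Stochastically Extended Adversarial (SEA) model, the known bounds for this choice involve the expected supremum $\tilde\sigma^2_{1:T}$ of the gradient noise instead of its pointwise variance $\sigma^2_{1:T}$. We show that this loss is real and determine its size when the expected losses are convex and smooth. Our lower bounds concern Euclidean OptCMD with this optimism. They hold for every deterministic, adaptive, non-increasing step size bounded by the inverse smoothness of the expected losses.

With $L$-smooth samples and unrestricted dimension, re-evaluation adds $\Theta(\min\{\sqrt{\tilde\sigma^2_{1:T}},\sqrt L(\sigma^2_{1:T})^{1/4}\})$ to the worst-case regret bound, and i.i.d. convex losses attain this term. In fixed dimension $d$, with convex samples, an adaptive environment, and variance and variation of total size $B\in[1,T]$, the worst-case regret is $\tilde\Theta(\sqrt B)$ for $d=1$, $\Theta(\sqrt B+(BT)^{1/5})$ for $d=2$, and $\Theta(\sqrt T)$ for $d\ge3$. Thus, in three dimensions, arbitrarily small variance can cause $\Omega(\sqrt T)$ regret on a problem where reusing the last observed gradient gives $\mathcal O(1)$.

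## 1 Introduction

In online composite optimization, a learner chooses $x_t$ from a convex set $\mathcal X\subset\mathbb R^d$ and pays $f_t(x_t)+r(x_t)$, where $r$ is a known convex regularizer. In the SEA model [Sachs et al., 2022], the environment picks a distribution $\mathcal D_t$, possibly depending on the past, and $f_t$ is drawn from it. The regret against a fixed $u\in\mathcal X$ is
$$\mathrm{Regret}_T(u)=\sum_{t=1}^T\big[f_t(x_t)+r(x_t)-f_t(u)-r(u)\big].$$

Write $\mathbb E_t$ for the expectation over $f_t\sim\mathcal D_t$ given the past. Let $F_t=\mathbb E_tf_t$, with $F_0=0$, and let $n_t=\nabla f_t-\nabla F_t$. The noise can be measured in two ways:
$$\sigma_t^2=\sup_{x\in\mathcal X}\mathbb E_t\|n_t(x)\|^2,\qquad \tilde\sigma_t^2=\mathbb E_t\sup_{x\in\mathcal X}\|n_t(x)\|^2 .$$
We abbreviate the cumulative quantities $\sigma^2_{1:T}$, $\tilde\sigma^2_{1:T}$ and $\Sigma^2_{1:T}$ as
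$$S=\mathbb E\sum_t\sigma_t^2,\qquad \tilde S=\mathbb E\sum_t\tilde\sigma_t^2,\qquad V=\mathbb E\sum_t\sup_{x\in\mathcal X}\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2 .$$

OptCMD maintains an auxiliary iterate $\hat x_t$ and a prediction $M_t$ of the next gradient, called the optimism. Wang et al. [2024] compare two choices. The *lagged* optimism $M_{t+1}=\nabla f_t(x_t)$ gives regret $\mathcal O(1+\sqrt S+\sqrt V)$. For the *re-evaluated* optimism $M_{t+1}=\nabla f_t(\hat x_{t+1})$, their bounds have $\tilde S$ in place of $S$, because $\hat x_{t+1}$ depends on $f_t$. An obstacle in a proof does not show that the algorithm performs worse, so we ask: *does re-evaluation increase the regret, and by how much?*

Our contributions are as follows.

- **A tight dimension-free rate.** With $L$-smooth samples, the extra term is of order $\min\{\sqrt{\tilde S},\sqrt LS^{1/4}\}$ (Theorems 1 and 2). The upper bound needs no knowledge of $L$, $S$ or $\tilde S$. The lower bound uses i.i.d. convex losses in high dimension.
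- **The strongly convex case.** In high dimension, $\lambda$-strongly convex i.i.d. losses with arbitrarily small $S$ can force regret $\Omega(\lambda^{-1}\log(\lambda^2T))$ (Theorem 3).
- **Three regimes in fixed dimension.** With convex samples, an adaptive environment and $S+V\le1$, the worst-case regret is $\mathcal O(\sqrt{\log T})$ for $d=1$, $\Theta(T^{1/5})$ for $d=2$, and $\Theta(\sqrt T)$ for $d\ge3$ (Corollary 1).

These lower bounds are specific to Euclidean OptCMD with re-evaluated optimism, and cover all step sizes that are admissible in the sense of Section 3.2.

## 2 Related work

**Optimistic methods.** The lagged optimism is due to Chiang et al. [2012], and the general optimistic framework to Rakhlin and Sridharan [2013]. The re-evaluated optimism is the online form of mirror-prox [Nemirovski, 2004]. It was used by Yang et al. [2014] and, for composite losses, by Scroccaro et al. [2023]. Mishchenko et al. [2020] study a related same-sample extragradient method for individually Lipschitz operators.

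**SEA model.** Sachs et al. [2022] and Chen et al. [2024] obtain the optimal rate $\sqrt S+\sqrt V$ without a regularizer, and Wang et al. [2024] extend it to composite losses. Later work treats unconstrained domains [Zhao et al., 2026] and interval regret [Xie et al., 2026]. The quantity $\tilde S$ also appears in the non-smooth bounds of Chen et al. [2024]. Closest to our question, Wang et al. [2025, Appendix A] show that $\tilde S/S$ can be arbitrarily large. Their example compares the two quantities. We know of no earlier lower bound showing that the regret of re-evaluated optimism follows the larger one.

**Overfitting in stochastic convex optimization.** Empirical risk minimization [Shalev-Shwartz et al., 2009, Feldman, 2016] and full-batch gradient descent [Amir et al., 2021, Livni, 2024] can overfit in high dimension. Theorems 2 and 3 borrow a device from this literature: a sample marks a direction in the iterate, and a hinge later detects the mark. Our fixed-dimensional construction uses the boundary of the domain instead.

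## 3 Preliminaries

### 3.1 Assumptions

Norms are Euclidean and $T\ge2$. We normalize the diameter, the gradient bound and the smoothness, which rescaling always permits. All hidden constants are then absolute.

**Assumption 1.** The set $\mathcal X$ is compact and convex, with non-empty interior and diameter at most $4$. The regularizer $r$ is convex and continuous on $\mathcal X$.

**Assumption 2.** Each $f_t$ is continuously differentiable on $\mathcal X$, with $\|\nabla f_t\|\le1$.

**Assumption 3.** Each $F_t$ is convex and $1$-smooth on $\mathcal X$.

**Assumption 4.** Each $f_t$ is convex on $\mathcal X$.

### 3.2 OptCMD with re-evaluated optimism

Given $\hat x_1\in\mathcal X$ and step sizes $\eta_t$, define
$$P_t(m)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle m,x\rangle+r(x)+\frac{\|x-\hat x_t\|^2}{2\eta_t}\Big\}.$$

**Algorithm 1.** Set $M_1=0$. For $t=1,\dots,T$:

1. Play $x_t=P_t(M_t)$ and let $g_t=\nabla f_t(x_t)$.
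2. Set $\hat x_{t+1}=P_t(g_t)$ and $M_{t+1}=\nabla f_t(\hat x_{t+1})$.

A step-size rule is *admissible* if $\eta_t$ is a function of $f_1,\dots,f_{t-1}$ and $1\ge\eta_1\ge\eta_2\ge\dots>0$. The rule may depend on $T$ and on all problem parameters. All four Euclidean step-size rules of Wang et al. [2024] are admissible. Our upper bounds use the admissible rule
$$\eta_t=(4+A_{t-1})^{-1/2},\qquad A_t=\sum_{j\le t}\|g_j-M_j\|^2. \tag{1}$$
Our lower bounds use $r=0$ and $\hat x_1=0$.

**Remark.** Wang et al. [2024] place the minimum over $u$ inside the expectation. Our lower bounds carry over to that larger quantity. So do our upper bounds under Assumption 4, because (4) below holds for all $u$ at once.

## 4 The price in unrestricted dimension

All proofs are given in the appendices.

### 4.1 General convex case

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with (1) satisfies $\mathbb E[\mathrm{Regret}_T(u)]=\mathcal O(1+\sqrt{\tilde S}+\sqrt V)$ for every $u\in\mathcal X$. If every $f_t$ is also $L$-smooth with $L\ge1$, then*
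$$\mathbb E[\mathrm{Regret}_T(u)]=\mathcal O\Big(1+\sqrt S+\sqrt V+\min\big\{\sqrt{\tilde S},\ \sqrt L\,S^{1/4}\big\}\Big).$$

**Remark.** Re-evaluation costs nothing in this bound when $L=\mathcal O(1+\sqrt S)$. In particular, $\tilde S$ can be replaced by $S$ when the samples are as smooth as their means.

The next theorem shows that the extra term is necessary.

**Theorem 2.** *Let $0<s\le T$ and $1\le R\le\sqrt T/8$. In dimension $\mathrm{poly}(T,1/s)$, there are an i.i.d. environment satisfying Assumptions 1–4 and a comparator $u$ with the following properties. Every $f_t$ is $(128R^2/\sqrt s)$-smooth,*
$$S\le s,\qquad \tilde S\le s/8+64R^2,\qquad V\le1,$$
*and Algorithm 1 with any admissible rule has $\mathbb E[\mathrm{Regret}_T(u)]\ge R/48$.*

**Remark.** Given $L\ge 1$ and budgets $1\le s\le\tilde s\le T$, take $R=\frac1{12}\min\{\sqrt{\tilde s},\sqrt Ls^{1/4}\}$. If $R\ge1$, the instance is $L$-smooth and has $\tilde S\le\tilde s$. Together with the standard $\Omega(\sqrt s)$ bound (Lemma 4), this matches Theorem 1 for $V\le1$. Taking instead $R=\sqrt T/8$ gives $\Omega(\sqrt T)$ regret with $S$ arbitrarily small. Hence no admissible retuning can replace $\tilde S$ by $S$ in Theorem 2 of Wang et al. [2024].

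### 4.2 Strongly convex case

**Theorem 3.** *Let $0<s\le1$, $0<\lambda\le1/16$ and $\lambda^2T\ge e^2$. In dimension $\mathrm{poly}(T,1/s)$, there are an i.i.d. environment satisfying Assumptions 1–4 and a comparator $u$ such that every $f_t$ is $\lambda$-strongly convex, $S\le s$, $V\le1$, and Algorithm 1 with any admissible rule has*
$$\mathbb E[\mathrm{Regret}_T(u)]\ge\frac{\ln(\lambda^2T)}{4096\,\lambda}.$$

**Remark.** For fixed $\lambda$, the lagged optimism has regret bounded independently of $T$ on these instances [Wang et al., 2024, Theorem 3]. So $\tilde S$ cannot be replaced by $S$ in their Theorem 4 either.

## 5 The price in fixed dimension

We now let the samples be convex, with no bound on their smoothness.

### 5.1 Upper bounds

**Theorem 4.** *Under Assumptions 1–4, Algorithm 1 with (1) satisfies, for every $u\in\mathcal X$,*
$$\mathbb E[\mathrm{Regret}_T(u)]=\begin{cases}\mathcal O\big(1+\sqrt{S\log T}+\sqrt V\big),&d=1,\\[2pt] \mathcal O\big(1+\sqrt S+\sqrt V+(ST)^{1/5}\big),&d=2.\end{cases}$$

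The planar bound comes from a geometric inequality. On a convex polygon, the squared oscillation of $\nabla f$ is at most the product of two boundary integrals. Smoothness of the mean controls the first. Pointwise variance controls the second, because the exterior angles sum to $2\pi$.

### 5.2 Lower bounds

**Theorem 5.** *For every admissible rule, and in each case below, there are an adaptive environment satisfying Assumptions 1–4 and a comparator $u$ such that Algorithm 1 has $\mathbb E[\mathrm{Regret}_T(u)]\ge R/2048$. The domain depends only on $d$.*

*(a) $d\ge3$ and $2\le R\le\sqrt T/2$. Here $S+V\le1$, and $S\le s$ for any prescribed $s\in(0,1]$.*

*(b) $d=2$ and $2\le R\le T^{1/3}/16$. Here $S+V\le1/8+51R^5/T$.*

In the construction, a small noise moves $\hat x_{t+1}$ to a random point on a face of $\mathcal X$. The same sample has a steep normal slope at exactly that point, and a shallow cone around it keeps the sample convex. If the steep region has width $\theta$, its curvature is of order $1/\theta$, and it covers a given point with probability of order $\theta^{d-1}$. Its contribution to the mean curvature therefore scales as $\theta^{d-2}$, which makes $d=2$ critical.

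Let $\mathfrak R_d(B,T)$ be the worst-case expected regret of Algorithm 1 under Assumptions 1–4 and $S+V\le B$. Here the best admissible rule is chosen after $(\mathcal X,r,\hat x_1)$ and before the environment and the comparator.

**Corollary 1.** *For $1\le B\le T$,*
$$\Omega(\sqrt B)\le\mathfrak R_1\le\mathcal O(\sqrt{B\log T}),\qquad \mathfrak R_2=\Theta\big(\sqrt B+(BT)^{1/5}\big),\qquad \mathfrak R_d=\Theta(\sqrt T)\quad(d\ge3).$$

The boundary is essential to these polynomial rates.

**Proposition 1.** *Suppose Assumption 1 holds, Assumptions 2–4 hold on all of $\mathbb R^d$, and the supremum defining $\sigma_t^2$ is taken over $\mathbb R^d$. Then Algorithm 1 with (1) has expected regret $\mathcal O(\sqrt d+\sqrt{dS\log(dT)}+\sqrt V)$.*

## 6 Implications

**Stochastic optimization.** Averaging the iterates does not repair the loss.

**Corollary 2.** *For $T\ge64$, there is an i.i.d. instance in dimension $\mathrm{poly}(T)$, satisfying Assumptions 1–4 and $S\le1$, on which $\frac1T\sum_tx_t$ has expected excess risk at least $1/(384\sqrt T)$ for Algorithm 1 with any admissible rule.*

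On the same instance, the lagged optimism has excess risk $\mathcal O(1/T)$, by Theorem 1 of Wang et al. [2024] and Jensen's inequality.

**Learning with limited resources.** Following Wang et al. [2024], let $f_t$ be the average of $m_t$ independent draws from a group of functions with mean $F_t$. If these functions are $1$-Lipschitz, then $S\le\sum_tm_t^{-1}$. Theorem 1 and the inequality $2\sqrt LS^{1/4}\le L+\sqrt S$ give the following.

**Corollary 3.** *If Assumptions 1–3 hold and all functions in the groups are $L$-smooth with $L\ge1$, then Algorithm 1 with (1) has expected regret $\mathcal O(L+\sqrt{\sum_tm_t^{-1}}+\sqrt V)$.*

## 7 Conclusion and future work

The dependence between a sample and the point where it is re-evaluated has a real cost. For admissible step sizes, we determined this cost up to constants in terms of the smoothness of the samples and, for convex samples, in every dimension $d\ge2$. A gap of $\sqrt{\log T}$ remains for $d=1$. Our fixed-dimensional lower bounds use an adaptive environment, and we do not know the rates for i.i.d. losses in fixed dimension. Non-monotone step sizes and other mirror maps are also left open.

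## A Theoretical analysis

### A.1 Proofs of Theorems 1 and 4 and Proposition 1

We use the Euclidean case of two known facts.

**Lemma 1** [Wang et al., 2024, Lemmas 1 and 15]. *We have $\|P_t(m)-P_t(m')\|\le\eta_t\|m-m'\|$. Moreover, for all $u\in\mathcal X$,*
$$\langle g_t,x_t-u\rangle+r(x_t)-r(u)\le\eta_t\|g_t-M_t\|^2+\frac{\|u-\hat x_t\|^2-\|u-\hat x_{t+1}\|^2-\|x_t-\hat x_t\|^2}{2\eta_t}.\tag{2}$$

Let $\zeta_t=n_t(\hat x_{t+1})$ be the noise in the optimism, with $\zeta_0=0$. The next lemma shows that it matters only in rounds with small steps.

**Lemma 2.** *Under Assumptions 1–3 and rule (1), for every $K\ge1$,*
$$\mathbb E[\mathrm{Regret}_T(u)]=\mathcal O\big(K+\sqrt{S+V}+\sqrt{\mathbb EZ_K}\big),\qquad Z_K=\sum_t\|\zeta_t\|^2\,\mathbf 1\{\eta_t\le1/K\}.\tag{3}$$

*Proof.* Since $\|g_t-M_t\|^2\le4$, we have $\eta_t\le A_t^{-1/2}$. Hence $\sum_t\eta_t\|g_t-M_t\|^2\le2\sqrt{A_T}$. The distances to $u$ in (2) sum to at most $8/\eta_T$. With $Q=\sum_t\|x_t-\hat x_t\|^2$ and $\eta_t\le1/2$, we obtain
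$$\sum_t\big[\langle g_t,x_t-u\rangle+r(x_t)-r(u)\big]\le10\sqrt{4+A_T}-Q.\tag{4}$$
By convexity of $F_t$, the expectation of the left side bounds the expected regret. Next, decompose
$$g_t-M_t=n_t(x_t)+[\nabla F_t(x_t)-\nabla F_t(\hat x_t)]+[\nabla F_t-\nabla F_{t-1}](\hat x_t)-\zeta_{t-1}.$$

The rounds with $\eta_t>1/K$ form an initial segment, say of length $\tau$. By (1), the first $\tau+1$ rounds contribute at most $K^2+4$ to $A_T$. Every later round has $\eta_{t-1}\le1/K$. Therefore
$$A_T\le K^2+4+4\Big(\sum_t\|n_t(x_t)\|^2+Q+\sum_t\sup_x\|\nabla F_t(x)-\nabla F_{t-1}(x)\|^2+Z_K\Big).$$
Substitute this in (4), use $20\sqrt Q-Q\le100$, and apply Jensen's inequality. ∎

**Lemma 3.** *Under Assumptions 1–3, if $\eta_t\le1$, then $\mathbb E_t\|\zeta_t\|^2$ is at most an absolute constant times*

- *(a) $(1+L^2\eta_t^2)\sigma_t^2$, if $f_t$ is $L$-smooth with $L\ge1$;*
- *(b) $\sigma_t^2\log T+T^{-2}$, if $f_t$ is convex and $d=1$;*
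- *(c) $\sigma_t^2+\sigma_t\sqrt{\eta_t}$, if $f_t$ is convex and $d=2$;*
- *(d) $d\sigma_t^2\log(dT)+d^2\eta_t^2\sigma_t^2+dT^{-2}$, in the setting of Proposition 1.*

Lemma 3 is proved in Appendix B. Since $\eta_t$ is determined before $f_t$ is drawn, we can apply it to each term of $Z_K$.

- For the first claim of Theorem 1, take $K=1$ in (3) and use $\mathbb EZ_1\le\tilde S$.
- For the second, (a) gives $\mathbb EZ_K=\mathcal O(S+L^2S/K^2)$. Take $K=1+\sqrt LS^{1/4}$.
- For Theorem 4 with $d=1$, use (b) and $K=1$.
- For $d=2$, (c) and $\mathbb E\sum_t\sigma_t\le\sqrt{ST}$ give $\mathbb EZ_K=\mathcal O(S+\sqrt{ST/K})$. Take $K=1+(ST)^{1/5}$.
- For Proposition 1, use (d) and $K=\sqrt d$. ∎

### A.2 Proofs of Theorems 2 and 3 and Corollary 2

Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(a)=\min\{1,\max\{0,a\}\}$.

**The instance.** Let $\mathcal X=[-1,1]\times[0,1]\times\{w\in\mathbb R^N:\|w\|\le1\}$, write $x=(y,z,w)$, and set $u=(1,0,0)$. Draw $i_t$ independently and uniformly from $[N]$, and let
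$$f_t(x)=\varphi(x)+\kappa z-b\,w_{i_t}+2\kappa\delta\,\chi\Big(\frac{w_{i_t}-z-\delta}{\delta}\Big),\qquad b=\frac18\sqrt{\frac sT},\quad\delta=\frac{b\eta_*}4 .$$
We call the last term the hinge. The remaining parameters are:

- Theorem 2: $\varphi(x)=-\mu y$, $\mu=R/(6T)$, $\kappa=R/\sqrt T$ and $\eta_*=1/R$.
- Theorem 3: $\varphi(x)=\frac\lambda2\|x-u\|^2$, $\kappa=1/8$ and $\eta_*=1/T$.

Each $f_t$ is convex, and $\|\nabla f_t\|\le\|\nabla\varphi\|+b+(1+2\sqrt2)\kappa\le1$. The hinge is $(4\kappa/\delta)$-smooth. In Theorem 2 this constant equals $128R^2/\sqrt s$.

At any fixed $x$, at most $\delta^{-2}$ indices have $w_i\ge\delta$, and the other hinges vanish near $x$. The mean of the hinges is therefore $4\kappa/(N\delta^3)$-smooth, and $\sigma_t^2\le2b^2+16\kappa^2/(N\delta^2)$. Choose $N=\mathrm{poly}(T,1/s)$ so large that
$$F=\mathbb Ef_t\text{ is }1\text{-smooth},\qquad\sigma_t^2\le3b^2,\qquad N\ge T^2,\qquad Tb/\sqrt N\le1/128.$$
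Then $S\le s$ and $V\le1$. Also $\tilde\sigma_t\le2(b+2\sqrt2\kappa)$, which gives $\tilde S\le s/8+64R^2$ in Theorem 2.

The hinges are non-negative and vanish at $u$. Hence
$$F(x)-F(u)\ge\Phi(x)-b/\sqrt N,\qquad\Phi(x):=\varphi(x)-\varphi(u)+\kappa z\ge0.\tag{5}$$

**The trajectory.** With probability at least $1/2$, the indices $i_1,\dots,i_T$ are distinct. We work on this event and put $\Lambda=\sum_t\eta_t$.

By induction, the $w$-parts of $\hat x_t$ and $x_t$ are supported on $\{i_1,\dots,i_{t-1}\}$. So the hinge of $f_t$ has zero gradient at $x_t$, the $z$-component of $g_t$ is positive, and $\hat z_t=0$ for all $t$. Projection onto the ball shrinks the update by a factor of at most $2$, so coordinate $i_t$ of $\hat w_{t+1}$ is at least $\eta_tb/2$.

If $\eta_t\ge\eta_*$, this coordinate is at least $2\delta$. The $z$-component of $M_{t+1}$ is then $-\kappa$, and $z_{t+1}=\kappa\eta_{t+1}$. If $\eta_t<\eta_*$, then $\eta_{t+1}<\eta_*$ as well. Consequently,
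$$\sum_t\kappa z_t\ge\kappa^2(\Lambda-1-T\eta_*).\tag{6}$$

**Theorem 2.** We have $y_t\le\mu\Lambda$. If $\Lambda\le3T/R$, then $\sum_t\Phi(x_t)\ge\mu T/2=R/12$. Otherwise (6) gives $\sum_t\Phi(x_t)\ge R$. By (5), the expected regret is at least $R/24-1/128\ge R/48$.

**Corollary 2.** In Theorem 2 the function $\Phi$ is affine, so (5) also bounds the expected excess risk of the average iterate below by $R/(48T)$. Take $s=1$ and $R=\sqrt T/8$.

**Theorem 3.** Let $p_t=1-y_t$ and $\hat p_t=1-\hat y_t$. Then $(1-\lambda\eta_t)\hat p_t\le p_t\le\hat p_t$ and $\hat p_{t+1}=\hat p_t-\lambda\eta_tp_t$. Thus $p_t\ge\prod_{j\le t}(1-\lambda\eta_j)\ge e^{-2\lambda\Lambda}$.

Put $m=\lambda^2T$. If $\Lambda\le\ln m/(8\lambda)$, then
$$\sum_t\Phi(x_t)\ge\frac{\lambda T}2e^{-4\lambda\Lambda}\ge\frac{\sqrt m}{2\lambda}\ge\frac{\ln m}{2\lambda}.$$
Otherwise $\Lambda\ge4$, and (6) gives $\sum_t\Phi(x_t)\ge\Lambda/128\ge\ln m/(1024\lambda)$. By (5), the expected regret is at least $\ln m/(2048\lambda)-1/128\ge\ln m/(4096\lambda)$. ∎

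### A.3 Proof of Theorem 5

For $d>3$, take the product of the three-dimensional instance with an unused ball of radius $1/2$. So let $k=d-1\in\{1,2\}$, and set
$$\mathcal X=[-1,1]^k\times[0,1],\qquad u=(\mathbf 1,0),\qquad q=\frac{R^2}T\le\frac14,\qquad\mu=\frac R{256T}.$$
Write $x=(y,z)$ and $\ell(y,z)=-\mu y_1+z/4$.

**Step 1: a convex function with a localized slope.** Let $h(a)=\chi(a)+\chi(-a)$ be the Huber function, and let $J(Y)=\sum_{i\le k}h(Y_i)$. Define
$$\Psi(Y,Z)=J(Y)+\chi\big(1-Z-J(Y)\big)-\sum_iY_i .$$
The map $(a,a')\mapsto a+\chi(a'-a)$ is convex and non-decreasing in $a$, so $\Psi$ is convex. Its gradient is Lipschitz. With $\chi'$ evaluated at $1-Z-J(Y)$,
$$\partial_{Y_i}\Psi=h'(Y_i)(1-\chi')-1,\qquad\partial_Z\Psi=-\chi'.$$
For $c,\theta>0$ and $v\in\mathbb R^k$, put $\psi_v(y,z)=c\theta\,\Psi\big(\frac{y-v}\theta,\frac z{2c\theta}\big)$. On $\{z\ge0\}$ it has three properties.

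- **(P1)** $\partial_{y_i}\psi_v\in[-2c,0]$, $\partial_z\psi_v\in[-\frac12,0]$, and $\partial_z\psi_v(v,0)=-\frac12$.
- **(P2)** $\partial_z\psi_v$ is $\frac1{4c\theta}$-Lipschitz in $z$, and vanishes when $\|y-v\|_\infty\ge2\theta$.
- **(P3)** $\nabla\psi_v=0$ wherever $y_i\ge v_i+2\theta$ for all $i$.

**Step 2: the environment.** Let $\tau$ be the first $t$ with $\|\hat y_t\|>1/4$. Call round $t$ *active* if $t$ is even, $t<\min\{\tau,T\}$ and $\eta_t\ge1/R$. This is determined by $f_1,\dots,f_{t-1}$. In every other round, set $f_t=\ell$.

In an active round, write $\eta=\eta_t$ and choose the parameters as follows.

| | $b$ | $c$ | $\theta$ |
|---|---|---|---|
| $k=1$ | $\sqrt{2q/\eta}$ | $b$ | $\eta b^3/4$ |
| $k=2$ | $\sqrt{s/(2048T)}$ | $\eta b/8$ | $(\eta b)^3/32$ |

Using $R^3\le T/4096$ when $k=1$, both rows satisfy
$$c\le b\le\tfrac18,\qquad2\theta\le\eta b,\qquad p:=q\Big(\frac{4\theta}{\eta b}\Big)^k\le qb^2,\qquad8kq\eta b^2\le\mu.\tag{7}$$
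Draw $\epsilon_t\in\{1,-1,0\}$ with probabilities $q,q,1-2q$. Independently draw $\xi$ uniformly from $[b,2b]^k$. Writing $x_t=(y_t,z_t)$, set
$$v=y_t-\eta\xi,\qquad f_t(y,z)=\ell(y,z)+\epsilon_t\langle\xi,y\rangle+\mathbf 1\{\epsilon_t=1\}\,\psi_v(y,z).$$

**Step 3: the assumptions hold.** The function $f_t$ is convex. By (P1), $|\partial_zf_t|\le1/4$, and each $y$-component of $\nabla f_t-\nabla\ell$ has magnitude at most $2b$. Hence $\|\nabla f_t\|\le1$.

The point $v$ is uniform on a cube of side $\eta b$. For fixed $y$, the event that $\epsilon_t=1$ and $\|y-v\|_\infty<2\theta$ therefore has probability at most $p$. By (P2), $\partial_zF_t$ is $p/(4c\theta)$-Lipschitz in $z$. Also, $\partial_{y_i}\psi_v$ is a monotone function of $y_i-v_i$ whose range has length at most $2c$. Averaging over $v_i$ shows that $\partial_{y_i}F_t$ is $2qc/(\eta b)$-Lipschitz in $y_i$.

The gradient of $F_t$ is Lipschitz, so its Hessian exists almost everywhere and is positive semidefinite. In both rows of the table, its trace is at most
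$$\frac p{4c\theta}+\frac{2kqc}{\eta b}\le\frac12+\frac12 .$$
Thus $F_t$ is $1$-smooth.

For every fixed $x$,
$$\mathbb E_t\|\nabla f_t(x)-\nabla\ell\|^2\le8kqb^2+p/4\le17qb^2 .$$
This bounds both $\sigma_t^2$ and $\sup_x\|\nabla F_t(x)-\nabla\ell\|^2$. There are at most $T/2$ active rounds, and no two are adjacent. Hence $S\le\Gamma$ and $V\le1/8+2\Gamma$, where $\Gamma=17R^5/T$ for $k=1$ and $\Gamma=s/4$ for $k=2$. These give the stated budgets.

**Step 4: the trajectory.** We show inductively that $\hat z_t=0$. Inactive rounds preserve this.

An active round follows an inactive one, so $M_t=\nabla\ell$ and $x_t=(\hat y_t+\eta\mu e_1,0)$. Each coordinate of $y_t-v$ is at least $\eta b\ge2\theta$. By (P3), $\nabla\psi_v(x_t)=0$ and $\psi_v(x_t)=\psi_v(u)$. Therefore
$$g_t=\nabla\ell+(\epsilon_t\xi,0),\qquad\hat x_{t+1}=(y_t-\eta\epsilon_t\xi,\,0).$$
No clipping occurs in $y$, because $1/4+\mu+2b\le3/4$.

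If $\epsilon_t=1$, then $\hat x_{t+1}=(v,0)$. By (P1), the $z$-component of $M_{t+1}$ is $-1/4$, so $z_{t+1}=\eta_{t+1}/4$. Finally, in every round,
$$F_t(x_t)-F_t(u)=\mu(1-y_{t,1})+z_t/4,\tag{8}$$
and both terms are non-negative.

**Step 5: large steps and small steps both fail.** Let $\Lambda=\mathbb E\sum_{t\le T,\,t<\tau}\eta_t$.

Suppose first that $\Lambda\ge4T/R$. By monotonicity of the steps, the even rounds before $\min\{\tau,T\}$ have expected total step size at least $\Lambda/2-1$. Those with $\eta_t<1/R$ account for at most $T/(2R)$ of it. Since $\sum_t(\eta_t-\eta_{t+1})\le1$,
$$\mathbb E\sum_t\frac{z_t}4\ \ge\ \frac1{16}\Big(\mathbb E\sum_{t\text{ active}}\mathbf 1\{\epsilon_t=1\}\,\eta_t-1\Big)\ \ge\ \frac1{16}\Big(q\Big(\frac{3T}{2R}-1\Big)-1\Big)\ \ge\ \frac{3R}{64}.$$

Suppose instead that $\Lambda<4T/R$. The vector $\epsilon_t\xi$ has mean zero and second moment at most $8kqb^2$. So for $t<\tau$, (7) gives
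$$\mathbb E_t\|\hat y_{t+1}\|^2\le\|\hat y_t\|^2+\eta_t(\mu/2+\mu^2+\mu)\le\|\hat y_t\|^2+2\mu\eta_t .$$
Summing up to the stopping time and applying Markov's inequality yields $\Pr(\tau\le T)\le32\mu\Lambda\le1/2$. When $\tau>T$, every round has $y_{t,1}\le1/4+\mu+1/4\le3/4$. By (8), the expected regret is at least $\mu T/8=R/2048$. ∎

### A.4 Proof of Corollary 1

We use the following standard bound, proved in Appendix B for completeness.

**Lemma 4.** *Let $0<s\le T$, $r=0$ and $\mathcal X=[-1,1]\times\mathcal X'$. Every learner has expected regret at least $\sqrt s/8$ on some i.i.d. linear instance with $S=\tilde S\le s$ and $V\le1/16$.*

The upper bounds follow from Theorem 4, and from Theorem 1 with $\tilde S\le4T$. Lemma 4 with $s=B/2$ gives $\Omega(\sqrt B)$ in every dimension.

For $d\ge3$, apply Theorem 5(a) with $R=\sqrt T/2$. For $d=2$ and $B\le T^{2/3}$, apply Theorem 5(b) with $R=(BT)^{1/5}/16$. In the remaining cases, either $R<2$, or $d=2$ and $B>T^{2/3}$. In both, $\Omega(\sqrt B)$ already matches the claimed rate. ∎

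## B Supporting lemmas

### B.1 An oscillation bound in the plane

**Lemma 5.** *Let $\mathcal K\subset\mathbb R^2$ be compact and convex, with non-empty interior, and contained in a disc of radius $\rho$. Let $f$ be a random convex $C^1$ function on $\mathcal K$ with $\|\nabla f\|\le1$ and $1$-smooth mean $F$. Suppose that $n=\nabla f-\nabla F$ satisfies $\mathbb E\|n(x)\|^2\le\sigma^2$ for all $x$. Then, for every $b>0$,*
$$\mathbb E\sup_{x,x'\in\mathcal K}\|\nabla f(x)-\nabla f(x')\|^2\le8\pi^2\rho(\rho+b)+4\sigma^2/b^2 .$$

*Proof.* By continuity of $\nabla f$ and monotone convergence, it suffices to bound the supremum over a fixed convex polygon $P$ in the interior of $\mathcal K$. Mollification preserves all hypotheses near $P$, and the mollified gradients converge uniformly on $P$. We may therefore assume that $f$ is $C^2$ and $\mathbb E\nabla^2f=\nabla^2F\preceq I$.

Let $\omega=\sup_{x,x'\in P}\|\nabla f(x)-\nabla f(x')\|\le2$. For a unit vector $e$, the function $\langle\nabla f,e\rangle$ is monotone along lines parallel to $e$. Its extrema over $P$ are thus attained on $\partial P$. With $\nu$ the unit tangent of $\partial P$, this gives $\omega\le\int_{\partial P}\|\nabla^2f\,\nu\|$.

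A positive semidefinite matrix $H$ satisfies $\|H\nu\|^2\le(\operatorname{tr}H)\,\nu^\top H\nu$. By Cauchy–Schwarz,
$$\omega^2\le UW,\qquad U=\int_{\partial P}\operatorname{tr}\nabla^2f,\qquad W=\int_{\partial P}\nu^\top\nabla^2f\,\nu .$$
The perimeter of $P$ is at most $2\pi\rho$, so $\mathbb EU\le4\pi\rho$.

Let $p_j$ be the vertices in cyclic order, $\nu_j$ the unit direction from $p_j$ to $p_{j+1}$, and $\alpha_j$ the exterior angle at $p_j$. Integrating along each edge and summing by parts,
$$W=\sum_j\langle\nabla F(p_{j+1})-\nabla F(p_j),\nu_j\rangle+\sum_j\langle n(p_j),\nu_{j-1}-\nu_j\rangle\le2\pi(\rho+Y),$$
where $Y=\sum_j\frac{\alpha_j}{2\pi}\|n(p_j)\|$. Since $\sum_j\alpha_j=2\pi$, Jensen's inequality gives $\mathbb EY^2\le\sigma^2$. Finally,
$$\omega^2\le2\pi(\rho+b)\,U+4\cdot\mathbf 1\{Y>b\}.$$
Taking expectations completes the proof. ∎

### B.2 Proof of Lemma 3

We drop the index $t$, write $\hat x=\hat x_{t+1}$, and let $\bar x=P_t(\nabla F_t(x_t))$. The point $\bar x$ is fixed before $f_t$ is drawn. By Lemma 1, the distance $\gamma=\|\hat x-\bar x\|$ satisfies $\mathbb E_t\gamma^2\le\eta^2\sigma^2$. Smoothness of $F$ gives
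$$\|\zeta\|\le\|n(\bar x)\|+\gamma+\|\nabla f(\hat x)-\nabla f(\bar x)\|.\tag{9}$$

**(a)** The last term of (9) is at most $L\gamma$.

**(b)** Consider the grid formed by $\bar x$ and the points $\bar x\pm2^{2-j}$ for $0\le j\le\lceil\log_2T\rceil$, clipped to $\mathcal X$. The point $\hat x$ lies between grid points $p\le p'$ with $p'-p\le\gamma+4/T$. Since $f'$ is monotone and $F'$ is $1$-Lipschitz,
$$n(p)-(p'-p)\le\zeta\le n(p')+(p'-p).$$
Bound $n(p)^2$ and $n(p')^2$ by the sum of $n^2$ over the $\mathcal O(\log T)$ grid points, and take expectations.

**(c)** If $\sigma=0$, then $\gamma=0$ and (9) gives the claim. Otherwise set $b^2=\sigma/\sqrt\eta$ and $\rho=\eta b\le b$. Apply Lemma 5 to $\mathcal K=\{x\in\mathcal X:\|x-\bar x\|\le\rho\}$. By Markov's inequality, $\hat x\notin\mathcal K$ with probability at most $\sigma^2/b^2$. Hence
$$\mathbb E_t\|\nabla f(\hat x)-\nabla f(\bar x)\|^2\le16\pi^2\eta b^2+8\sigma^2/b^2=(16\pi^2+8)\,\sigma\sqrt\eta .$$
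Combine this with (9).

**(d)** Consider the radii $2^j/T$ for $0\le j\le\lceil\log_2(8\sqrt d\,T)\rceil$. Let $\rho$ be the smallest one with $\rho\ge2\sqrt d\,\gamma$, so that $\rho\le4\sqrt d\,\gamma+1/T$. Put $p_i=\bar x\pm\rho e_i$, with the sign of the coordinate $\zeta_i$. Monotonicity of $\nabla f$ and $\|p_i-\hat x\|\le2\rho$ give
$$\rho|\zeta_i|-\gamma\|\zeta\|\le\langle\zeta,p_i-\hat x\rangle\le2\rho\big(\|n(p_i)\|+2\rho\big).$$
Divide by $\rho$ and take the Euclidean norm over $i$. This yields
$$\|\zeta\|\le4\Big(\sum_i\|n(p_i)\|^2\Big)^{1/2}+8\sqrt d\,\rho .$$
The $p_i$ are distinct members of a fixed set of $\mathcal O(d\log(dT))$ points. Squaring and taking expectations proves the claim. ∎

### B.3 Proof of Lemma 4

Let $y$ be the first coordinate, and let $f_t(x)=\epsilon_t\sqrt{s/T}\,y$. The signs $\epsilon_t$ are i.i.d. with mean $-a\delta$, where $a\in\{\pm1\}$ and $\delta=1/(4\sqrt T)$. The stated budgets hold.

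The two laws of $(\epsilon_1,\dots,\epsilon_T)$ have Kullback–Leibler divergence at most $8T\delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Against a comparator with $y=a$, the expected regret is $\delta\sqrt{s/T}\sum_t(1-a\,\mathbb E_ay_t)$. Its average over $a$ is at least $\delta\sqrt{sT}/2=\sqrt s/8$. ∎
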